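# A short proof of the rate of convergence of residual density estimation

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $Y=m(X)+Z$, where the noise $Z$ is independent of the $d$-dimensional vector $X$ and has a smooth density with compact support. Györfi and Walk bounded the expected $L_1$ error of the kernel estimate of this density computed from estimated residuals. We prove their theorem, with explicit constants, by treating the kernel smoothing and the regression error as one random shift of $Z$. A single Taylor expansion then gives three of the four terms of the bound, and the Cauchy–Schwarz inequality gives the fourth. We also shorten the proof that the partitioning regression estimate leads to the rate $n^{-2/5}$ for $d\le 3$.

*AMS subject classifications.* Primary: 62G07; Secondary: 62G08.

*Key words and phrases:* residual density, kernel estimate, $L_1$ error, random shift, partitioning estimate.

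## 1 Introduction

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with $Y$ integrable. We write $\mu$ for the distribution of $X$, which is arbitrary, and $m(x)=\mathbb E\{Y\mid X=x\}$ for the regression function. Throughout we work in the additive noise model

$$Y=m(X)+Z,\qquad Z\text{ independent of }X,\tag{1.1}$$

and suppose that the residual $Z$ has a density $f$.

Since $m$ is unknown, observations of $(X,Y)$ do not reveal the residuals. They have to be approximated with the help of a regression estimate $m_n$, computed from a sample

$$D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$$

of independent copies of $(X,Y)$. The question is how much this approximation costs when the object to be estimated is $f$.

## 2 The error bound for the kernel density estimate

Devroye et al. [3] showed that a kernel estimate based on approximate residuals is strongly consistent in $L_1$ for every $f$. Under smoothness conditions on the design density and on $m$, rates were obtained by Efromovich [6] for the integrated squared error and by Samb [10] for the pointwise error. The theorem of this section, which needs no condition on $\mu$, is due to Györfi and Walk [8, Theorem 2.1].

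Let $(X_1',Y_1'),\dots,(X_n',Y_n')$ be a second sample, independent of $D_n$. For a probability density $K$ and a bandwidth $h_n>0$, put $K_h(z)=K(z/h)/h$ and

$$f_n(z)=\frac1n\sum_{i=1}^nK_{h_n}(z-Z_i),\qquad Z_i=Y_i'-m_n(X_i').\tag{2.1}$$

The proof in [8], the only earlier one known to us, passes through two intermediate densities: $K_{h_n}*f$ and the conditional density of $Z_i$. The first is compared with $f$ by a bias lemma quoted from Devroye and Györfi [4], and the second by a separate Taylor expansion. A convolution inequality joins the two comparisons, and a further estimate handles the variation of $f_n$ outside the support of $f$.

The proof below needs neither intermediate density, no bias lemma and no estimate of the variation outside the support. From [8] we keep the conditioning on $D_n$, the use of Taylor's formula for $f$, and the variance bound on the support. It is classical that kernel smoothing amounts to adding independent noise (see [4]), and expansions in a small additive error are familiar from Chesher [1]. The simplification comes from adding the two perturbations before expanding.

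**Theorem 2.1** *In the model (1.1), let $f$ vanish outside a bounded interval $I$ and have an absolutely continuous derivative on $\mathbb R$. Let $K$ be a square integrable density with mean zero and finite variance $\sigma^2$. Then, for every regression estimate $m_n$, every $n$ and every $h_n>0$,*

$$
\begin{aligned}
\mathbb E\|f_n-f\|_1\le{}& c_1h_n^2+\frac{c_2}{\sqrt{nh_n}}
+c_3\,\mathbb E\Big|\int m_n\,d\mu-\mathbb E\{m(X)\}\Big|\\
&+c_4\,\mathbb E\int(m_n-m)^2\,d\mu,
\end{aligned}\tag{2.2}
$$

*where*

$$c_1=\tfrac12\sigma^2\|f''\|_1,\qquad c_2=\|K\|_2\sqrt{|I|},\qquad c_3=\|f'\|_1,\qquad c_4=\tfrac12\|f''\|_1.$$

PROOF. We may assume that the last term of (2.2) is finite. Write $h=h_n$ and condition on $D_n$, so that $m_n$ is a fixed function and the $Z_i$ are i.i.d. Let $U$ have density $K$ and be independent of everything else, and put

$$W=m(X)-m_n(X)+hU.$$

Then

$$\mathbb EW=\int(m-m_n)\,d\mu,\qquad \mathbb EW^2=\int(m_n-m)^2\,d\mu+\sigma^2h^2.\tag{2.3}$$

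The function $g(z)=\mathbb Ef_n(z)=\mathbb EK_h(z-Z_1)$ is the density of $Z_1+hU$, which is distributed as $Z+W$. Since $Z$ and $W$ are independent, $g(z)=\mathbb Ef(z-W)$ for almost every $z$. In Taylor's formula

$$f(z-W)-f(z)=-Wf'(z)+W^2\int_0^1(1-t)f''(z-tW)\,dt,$$

take expectations, then absolute values, and integrate over $z$. This gives

$$\|g-f\|_1\le\|f'\|_1\,|\mathbb EW|+\tfrac12\|f''\|_1\,\mathbb EW^2.\tag{2.4}$$

Outside $I$ we have $f=0\le f_n$, so there $\mathbb E|f_n-f|=|g-f|$. On $I$ we use $\mathbb E|f_n-f|\le|g-f|+\sqrt{\operatorname{Var}f_n}$. As

$$\int_{\mathbb R}\operatorname{Var}f_n(z)\,dz\le\frac1n\int_{\mathbb R}\mathbb E\{K_h(z-Z_1)^2\}\,dz=\frac{\|K\|_2^2}{nh},$$

the Cauchy–Schwarz inequality on $I$ yields

$$\mathbb E\|f_n-f\|_1\le\|g-f\|_1+\frac{\|K\|_2\sqrt{|I|}}{\sqrt{nh}}.$$

Insert (2.4) and (2.3), and average over $D_n$. □

**Remark (the hypotheses).** The kernels of [8] are symmetric, bounded and compactly supported, so they are covered. The density in [8] is assumed twice differentiable, and $f''$ is tacitly bounded, since $\max|f''|$ enters the constants. Then $f'$ is Lipschitz, and Theorem 2.1 applies. Integrability of $f''$ is already enough, because an everywhere differentiable function with integrable derivative is absolutely continuous (Rudin [9, Theorem 7.21]).

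No further twice differentiable density can be admitted, whatever the constants. To see this, let $X$ be constant, $m=0$ and $h_n=n^{-1/5}$, and let $m_n$ be the sample mean $\bar Y_n$. Since $\mathbb E\bar Y_n^2=O(1/n)$, the right-hand side of (2.2) is $O(h_n^2)$. For smooth, compactly supported $\varphi$ with $|\varphi|\le1$,

$$\mathbb E\int\varphi\,(f_n-f)=\mathbb E\{\varphi(Z-\bar Y_n+h_nU)-\varphi(Z)\}=\tfrac12\sigma^2h_n^2\int\varphi''f+o(h_n^2).$$

Thus (2.2) bounds $|\int\varphi'f'|=|\int\varphi''f|$ uniformly in $\varphi$. The continuous function $f'$ then has bounded variation, and $f''$ is integrable.

## 3 Application to the partitioning regression estimate

Partition $\mathbb R^d$ into cubes of side length $h_n'$, and let $A_n(x)$ be the cube containing $x$. With the convention $0/0=0$, the partitioning estimate is

$$m_n(x)=\frac1{N(x)}\sum_{i=1}^nY_i\mathbf 1_{\{X_i\in A_n(x)\}},\qquad N(x)=\sum_{i=1}^n\mathbf 1_{\{X_i\in A_n(x)\}}.\tag{3.1}$$

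The next result is Corollary 3.1 of [8]. It is proved there with the Efron–Stein inequality, inverse binomial moments up to order four, and the $L_2$ rate from Györfi et al. [7]. We use instead the linearization of a ratio that is customary in survey sampling (Cochran [2, Chapter 6]). The bounds (3.2) and (3.3) follow the standard argument of [7, Chapters 4 and 5].

**Corollary 3.1** *Under the conditions of Theorem 2.1, suppose that $X$ is bounded, $|Y|\le L$, and $|m(x)-m(x')|\le C\|x-x'\|$ for all $x,x'$. Let $m_n$ be the partitioning estimate, and take $h_n=c_5n^{-1/5}$ and $h_n'=c_6n^{-1/(d+2)}$. Then*

$$\mathbb E\|f_n-f\|_1\le c_7n^{-2/5}+c_8n^{-2/(d+2)}.$$

*In particular, the error is $O(n^{-2/5})$ for $d\le3$.*

PROOF. The probability $p(x)=\mu(A_n(x))$ is positive for $\mu$-almost every $x$. Put

$$\bar m(x)=\mathbb E\{Y\mid X\in A_n(x)\},\qquad e=m_n-\bar m,\qquad J_n=\int\frac{d\mu}{np}.$$

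Fix $x$ and drop it from the notation. Given $N=k\ge1$, the error $e$ is distributed as an average of $k$ independent centered variables of variance at most $L^2$. If $N=0$, then $|e|\le L$. Since $N$ is binomial $(n,p)$,

$$\mathbb Ee^2\le\mathbb E\frac{2L^2}{N+1}=2L^2\,\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac{2L^2}{np}.\tag{3.2}$$

Together with $|\bar m-m|\le C\sqrt d\,h_n'$, this gives

$$\mathbb E\int(m_n-m)^2\,d\mu\le4L^2J_n+2dC^2h_n'^2.\tag{3.3}$$

Now write

$$e=e\,\frac N{np}+e\Big(1-\frac N{np}\Big).$$

We have $\mathbb E\{(1-N/(np))^2\}\le1/(np)$. By (3.2) and the Cauchy–Schwarz inequality, the second summand has expected absolute value at most $\sqrt2L/(np)$. The $\mu$-integral of the first summand is the average of the i.i.d. centered variables

$$\xi_i=\int\frac{(Y_i-\bar m(x))\mathbf 1_{\{X_i\in A_n(x)\}}}{p(x)}\,\mu(dx),\qquad i=1,\dots,n.$$

Hence

$$\mathbb E\Big|\int(m_n-\bar m)\,d\mu\Big|\le\sqrt{\frac{\mathbb E\xi_1^2}{n}}+\sqrt2LJ_n.\tag{3.4}$$

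Because the sets $A_n(x)$ form a partition, $\int\bar m\,d\mu=\mathbb E\{m(X)\}$ and $|\xi_1|=|Y_1-\bar m(X_1)|\le2L$. Moreover, $nJ_n$ is the number of cubes of positive measure. This number is $O((h_n')^{-d})$, so $J_n=O(n^{-2/(d+2)})$. Inserting (3.3) and (3.4) into (2.2) completes the proof. □

## 4 Application to the kernel regression estimate

If $A_n(x)$ is the closed ball with center $x$ and radius $h_n'$, then (3.1) is the kernel regression estimate with window kernel. The same argument gives Corollary 4.1 of [8], without the variance lemma quoted there. The only addition is a covering argument of the kind used by Devroye and Wagner [5]. We do not treat the nearest neighbor application in [8, Section 5].

**Corollary 4.1** *In Corollary 3.1, let $m_n$ be the window kernel estimate instead, and define $\bar m$ with the balls $A_n(x)$. Then*

$$\mathbb E\|f_n-f\|_1\le c_9n^{-2/5}+c_{10}n^{-2/(d+2)}+c_3\Big|\int(\bar m-m)\,d\mu\Big|.$$

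(The factor $c_3$, which comes from (2.2), is not displayed in [8].)

PROOF. The derivations of (3.3) and (3.4) hold unchanged for balls. If $B$ is a cube of diameter $h_n'$, then $B\subset A_n(x)$ for all $x\in B$, so $\int_Bd\mu/p\le1$. The support of $\mu$ is covered by $O((h_n')^{-d})$ such cubes, whence $J_n=O(n^{-2/(d+2)})$. A ball of radius $h_n'$ is covered by $\lceil2\sqrt d\,\rceil^d$ such cubes, whence

$$|\xi_1|\le2L\int_{A_n(X_1)}\frac{d\mu}p\le2L\lceil2\sqrt d\,\rceil^d.$$

The claim follows from (2.2), (3.3), (3.4) and the triangle inequality. □
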